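# Optimally Accelerated Imaging with Nonconvex and Non-Conservative Score-based Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated rates for *regularization by denoising (RED)* with nonconvex priors have required the learned score to be an exact gradient, which ordinary score networks are not. We determine the optimal rate when this requirement is dropped, without putting convexity or monotonicity in its place. Besides smoothness, we assume only that the RED flow has a finite $L^2$ gain $\Gamma$ from score perturbations to residuals. Gradient fields are exactly the case $\Gamma=1$. We propose *Restarted Krylov with Score-based Priors (RKSP)* and prove that $n$ score evaluations reduce the residual to $\mathcal O(n^{-\beta})$, where

$$\beta=\frac{4(\pi-\omega)}{7\pi-6\omega},\qquad \omega=\arccos(1/\Gamma).$$

This exponent always exceeds the $1/2$ of RED, and it equals the $4/7$ of restarted inertia when $\Gamma=1$. For every $\Gamma$, we prove a matching lower bound for deterministic algorithms, with no logarithmic gap. We also show that restarted inertia can fail to terminate for every $\Gamma>1$.

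## 1 Introduction

Many imaging methods combine a measurement model with a learned prior. In RED [2] and in *plug-and-play priors (PnP)* [3], the prior enters through a network that approximates the score of the image distribution. The reconstruction is a zero of a vector field built from this network, and its cost is governed by the number of network evaluations.

Renaud, Hermant, Wei and Sun [1] introduced *Restarted Inertia with Score-based Priors (RISP)*. Building on [4], they improved the residual rate of RED from $\mathcal O(n^{-1/2})$ to $\mathcal O(n^{-4/7})$. Zhou [5] has since shown that $4/7$ is the optimal exponent under their smoothness assumptions. The guarantee allows nonconvex priors, but it needs the score to be a gradient. This holds for networks constructed as gradients [6] and fails for ordinary denoisers [7, 8]. The largest speed-up reported in [1] was obtained with an ordinary denoiser.

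A score that is not a gradient defines no objective function. Some substitute is needed, because finding zeros of general fields can take exponentially many evaluations [9]. The usual substitute is monotonicity, which excludes nonconvex problems. We ask instead whether acceleration is possible *whenever RED itself converges stably*, and by how much.

**Contributions.** We answer both questions for fields with a Lipschitz Jacobian. We measure stability by the $L^2$ gain $\Gamma$ of the RED flow and set $\alpha=2-\frac2\pi\arccos(1/\Gamma)\in(1,2]$. The deterministic complexity of reaching residual $\varepsilon$ is then

$$\Theta\big(\varepsilon^{-\frac32-\frac1{2\alpha}}\big).$$

The rates of RISP and RED are thus the two ends of a continuum of optimal rates.

| Gain $\Gamma$ | $1$ | $\sqrt2$ | $2$ | $\to\infty$ |
|---|---|---|---|---|
| Optimal residual after $n$ evaluations | $n^{-4/7}$ | $n^{-6/11}$ | $n^{-8/15}$ | $n^{-1/2}$ |

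RKSP attains these rates using only forward evaluations of the field. Given any upper bound on the gain, it achieves the exponent of the true gain. It tolerates an additive score error proportional to the target accuracy. It also gives the rate $n^{-4/7}$ for PnP and proximal RED with conservative denoisers, although their residuals are in general not gradients.

## 2 Background

**Inverse problems.** We wish to recover $x\in\mathbb R^d$ from noisy measurements, described by a data-fidelity term $f$. Given a score model $\mathsf S:\mathbb R^d\to\mathbb R^d$, define the *residual field*

$$G(x)=\nabla f(x)-\mathsf S(x).$$

The goal is a point with $\|G(x)\|\le\varepsilon$. If $-\mathsf S$ is the gradient of a regularizer, such a point is approximately stationary for the maximum a posteriori objective. Our results use only $G$, so they also apply to the residual $G(x)=x-T(x)$ of any fixed-point scheme $T$.

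**Regularization by denoising.** The RED gradient method (RED-GM) is $x^{k+1}=x^k-\eta G(x^k)$. Its proximal variant (RED-Prox) iterates $T(x)=\mathrm{prox}_{\eta f}(x+\eta\mathsf S(x))$. PnP with a denoiser $\mathsf D$ iterates $T(x)=\mathsf D(x-\eta\nabla f(x))$.

**Restarted inertia.** Starting from $x^{-1}=x^0$, RISP-GM [1] computes

$$z^k=x^k+(1-\theta)(x^k-x^{k-1}),\qquad x^{k+1}=z^k-\eta G(z^k).\tag{1}$$

It restarts from $x^k$ when $k\sum_{t<k}\|x^{t+1}-x^t\|^2>B^2$, and terminates after $K$ steps without a restart. When $G$ is $L$-Lipschitz with a $\rho$-Lipschitz Jacobian, the parameters of [1, Theorem 1] are

$$\eta=1/(4L),\qquad B=\sqrt{\varepsilon/\rho},\qquad \theta=4(\varepsilon\rho\eta^2)^{1/4},\qquad K=1/\theta.\tag{2}$$

**Acceleration without a gradient.** For linear fields, optimal rates depend on the location of the spectrum [10, 11]. This theory gives local rates for nonlinear fields [12]. Global results are available for monotone fields, for example when a gradient part can be evaluated separately [13]. We know of no earlier global accelerated rate for a class containing both nonconvex gradient fields and non-conservative fields. Appendix A gives further comparisons.

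## 3 Restarted Krylov with Score-based Priors

RED-GM follows the flow $\dot x=-G(x)$ with time steps of order $1/L$. At a point with residual $g$, however, a linear model of $G$ is accurate over a distance of order $r=\sqrt{\|g\|/\rho}$. At speed $\|g\|$, this distance corresponds to a time $1/\nu$, where $\nu=\rho r$. RED-GM spends about $L/\nu$ evaluations on that time interval.

RKSP shortens this by learning the linear model on a Krylov subspace. It enlarges the subspace until it contains either an approximate trajectory of the flow or an approximate unstable mode. It then moves accordingly and restarts.

> **Algorithm 1: RKSP**
>
> **Input:** $x^0\in\mathbb R^d$, $\varepsilon>0$, $\rho>0$, and $b\in(0,1]$. Set $\tau=b/64$ and $x=x^0$.
>
> 1. Compute $g=G(x)$. If $\|g\|\le\varepsilon$, **return** $x$. Otherwise set $r=\sqrt{\|g\|/\rho}$, $\nu=\rho r$, $v_1=g/\|g\|$, and $k=1$.
> 2. Compute $p_k=(G(x+s_kv_k)-g)/s_k$ with $s_k=\tau r/k$. Let $\mathcal V_k=\mathrm{span}\{v_1,\dots,v_k\}$, and let $A:\mathcal V_k\to\mathbb R^d$ be the linear map with $Av_j=p_j$.
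> 3. **Escape test.** Look for $z\in\mathbb C$ and a unit vector $w\in\mathcal V_k+i\mathcal V_k$ with
> $$\operatorname{Re}z<0,\qquad |z|\ge\nu/\tau,\qquad \|(A-z)w\|\le\tau|z|.$$
> If they exist, replace $w$ by $iw$ when $\operatorname{Re}(z\,w^\top w)>0$, set $x\leftarrow x+r\operatorname{Re}w$, and go to 1.
> 4. **Flow test.** Look for a $C^1$ path $h:[0,1/\nu]\to\mathcal V_k$ with $h(0)=0$ and
> $$\|\dot h(t)+g+Ah(t)\|\le\tau\|g\|\quad\text{for all }t.$$
> If it exists, let $t_*$ be the first time at which its speed falls to $\|g\|/4$ or its length reaches $\tau r$. Set $x\leftarrow x+h(t_*)$ and go to 1.
> 5. Let $v_{k+1}$ be the normalized component of $p_k$ orthogonal to $\mathcal V_k$. Set $k\leftarrow k+1$ and go to 2.

The time $t_*$ exists, since speed $\|g\|/4$ over time $1/\nu$ gives length $r/4>\tau r$. Step 5 is also well defined. If $p_k\in\mathcal V_k$, then $\mathcal V_k$ is invariant under $A$, and the exact linear flow passes the flow test.

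Neither test evaluates $G$. Both involve only the $(k+1)\times k$ matrix of $A$ in the basis $(v_j)$. The flow test is a convex feasibility problem, and for our bounds it suffices to check the explicit candidate (14). Throughout, complexity means the number of evaluations of $G$.

## 4 Theoretical Analysis

We first give the convergence rates, then the matching lower bound. We finally explain the stability assumption in continuous time.

### 4.1 Convergence Rates of RED & RKSP

**Assumption 1.** *The field $G$ is $L$-Lipschitz, and its Jacobian is $\rho$-Lipschitz in the operator norm.*

This is the smoothness assumed in [1]. On the prior side, it holds for networks made of affine layers and activations with bounded first and second derivatives. It excludes ReLU networks. Without a condition on the Jacobian, acceleration is impossible even for gradient fields [14].

Now consider the RED flow with a perturbed score,

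$$\dot x_t=-G(x_t)+e_t,\qquad x_0=x^0.\tag{3}$$

**Assumption 2.** *There are $\Gamma\ge1$ and $\Delta\ge0$ such that, for every $T>0$ and every bounded measurable $e$, the solution of (3) satisfies*

$$\int_0^T\|G(x_t)\|^2dt\le\Gamma^2\Big(2\Delta+\int_0^T\|e_t\|^2dt\Big).\tag{4}$$

*Throughout the paper, we set $\omega=\arccos(1/\Gamma)$, $\gamma=\sin\omega$, and $\alpha=2-2\omega/\pi$.*

Inequality (4) is the usual convergence guarantee for the inexact RED flow, here taken as the hypothesis. If $G=\nabla F$, it holds with $\Gamma=1$ and $\Delta=F(x^0)-\inf F$. More generally, it holds if $\|G-\nabla F\|\le\gamma\|G\|$ for some lower-bounded $F$, which the algorithm need not know (Section 4.3). The assumption allows rotation, saddle points and any number of zeros.

We begin with the two baselines.

**Proposition 1.** *Let Assumptions 1–2 hold, and let $0<b\le1-\gamma$. Then RED-GM with $\eta=b/(4L)$ satisfies*

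$$\min_{k<n}\|G(x^k)\|\le b^{-1}\sqrt{8L\Delta/n}=\mathcal O(n^{-1/2}).$$

**Proposition 2.** *For every $\Gamma>1$ and $L,\rho>0$, there is a linear field on $\mathbb R^2$ satisfying Assumptions 1–2 with the following property. From any $x^0\ne0$ and for all sufficiently small $\varepsilon$, RISP-GM with parameters (2) never terminates. All its iterates satisfy $\|G(x^k)\|\ge c\sqrt\varepsilon$, with $c>0$ independent of $\varepsilon$.*

Both proofs are in Appendix C. Proposition 2 shows that an arbitrarily small amount of rotation can break the guarantee of RISP. Our first theorem shows that acceleration nevertheless remains possible for every finite gain.

**Theorem 1.** *Let Assumptions 1–2 hold, and let $0<b\le1-\gamma$. Then RKSP returns a point $\hat x$ with $\|G(\hat x)\|\le\varepsilon$ after at most*

$$C\,b^{-5}\Big(1+\frac{\Delta\sqrt\rho}{\varepsilon^{3/2}}\Big)\Big(1+\frac{L}{\sqrt{\rho\varepsilon}}\Big)^{1/\alpha}\tag{5}$$

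*evaluations of $G$, where $C$ is an absolute constant.*

The proof is in Appendix D. Since $\varepsilon$ enters RKSP only through the stopping rule, the best restart point after $n$ evaluations has residual

$$\mathcal O(n^{-\beta}),\qquad \beta=\frac{2\alpha}{3\alpha+1}=\frac{4(\pi-\omega)}{7\pi-6\omega}\in\Big(\frac12,\frac47\Big].$$

The algorithm uses neither $L$ nor $\Delta$. A pessimistic choice of $b$ affects the constant but not the exponent.

The same proof covers additive score errors.

**Corollary 1.** *The bound (5) remains valid if Assumption 2 is replaced by the existence of $F\in C^1$ with $F(x^0)-\inf F\le\Delta$ and $\|G-\nabla F\|\le\gamma\|G\|+b\varepsilon/8$.*

It also covers splitting schemes made of two gradient maps.

**Corollary 2.** *Let $G(x)=x-\nabla\Phi_2(\nabla\Phi_1(x))$ satisfy Assumption 1, where $\Phi_1,\Phi_2\in C^2$ and $bI\preceq\nabla^2\Phi_1\preceq(2-b)I$. Suppose that*

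$$F(x)=\langle x,\nabla\Phi_1(x)\rangle-\Phi_1(x)-\Phi_2(\nabla\Phi_1(x))$$

*satisfies $F(x^0)-\inf F\le\Delta$. Then (5) holds with $\alpha=2$, so RKSP has rate $\mathcal O(n^{-4/7})$.*

For PnP with a conservative denoiser, take $\nabla\Phi_1=I-\eta\nabla f$ and $\nabla\Phi_2=\mathsf D$. This gives an accelerated PnP guarantee of the kind suggested in [1]. For RED-Prox with a conservative score, take $\nabla\Phi_1=I+\eta\mathsf S$ and $\nabla\Phi_2=\mathrm{prox}_{\eta f}$. Then $F$ is a multiple of the forward–backward envelope [15]. Unlike [1, Theorem 2], Corollary 2 does not need the weak-convexity constant of the prior to vanish with $\varepsilon$.

### 4.2 Optimality

A deterministic algorithm chooses each query point as an arbitrary function of the values of $G$ seen so far. We count its output as a query.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\Gamma\ge1$, let $L,\rho,\Delta>0$, and let $\varepsilon\le c\min\{L^2/\rho,(\rho\Delta^2)^{1/3}\}$. In sufficiently high dimension, for every deterministic algorithm there is a field satisfying Assumptions 1–2 on which it needs at least*

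$$c\,\frac{\Delta\sqrt\rho}{\varepsilon^{3/2}}\Big(\frac{L}{\sqrt{\rho\varepsilon}}\Big)^{1/\alpha}$$

*queries to reach a point with $\|G(x)\|\le\varepsilon$.*

The proof is in Appendix E. For each fixed gain, Theorems 1 and 2 agree in their dependence on $\varepsilon$, $L$, $\rho$ and $\Delta$.

The constant in Theorem 2 does not depend on $\Gamma$, and $1/\alpha\ge1-1/\Gamma$. A gain of $\log(L/\sqrt{\rho\varepsilon})$ therefore already forces $\Omega(L\Delta\varepsilon^{-2})$ queries. So the bound on the gain cannot be removed from Theorem 1.

### 4.3 Continuous-Time Analysis

The proofs use the following functional in place of an objective. Define the *work* of a Lipschitz path $(x_t)$ by

$$\mathcal W[x]=\int\Big(\langle G(x_t),\dot x_t\rangle+\gamma\|G(x_t)\|\,\|\dot x_t\|\Big)dt.$$

Work is additive under concatenation and invariant under increasing reparametrization. It is therefore defined for every path of finite length.

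**Proposition 3.** *For a Lipschitz field $G$, the following are equivalent.*

1. *Assumption 2 holds.*
2. *Every Lipschitz path starting at $x^0$ satisfies $\mathcal W[x]\ge-\Delta$.*
3. *There is a locally Lipschitz $F$ with $F(x^0)-\inf F\le\Delta$ and $\|G-\nabla F\|\le\gamma\|G\|$ almost everywhere.*

The proof is in Appendix B. In particular, $\Gamma=1$ characterizes gradients of lower-bounded functions.

Statement 2 plays two roles in the proof of Theorem 1. Applied to the path followed by the algorithm, it limits the number of restarts. Applied to small closed loops, it limits the rotation of the linear model, which bounds the number of evaluations between restarts.

## 5 Conclusion

For smooth fields, stability of RED is enough for acceleration, and the $L^2$ gain determines the optimal exponent. Neither a gradient structure nor monotonicity is needed.

These are worst-case bounds. We have not optimized the constants, run experiments, or certified the gain of any trained network. The lower bound concerns deterministic algorithms that use forward evaluations. Whether randomization or backpropagation improves the exponent for $\Gamma>1$ remains open.

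# Appendix: Proofs

## A Extended Related Works

**Nonconvex acceleration.** For gradient fields, the complexity $\varepsilon^{-7/4}$ is attained up to a logarithm in [16] and without it in [4]. The alternative between solving a local model and finding negative curvature is used in [16], and in Krylov form in [17]. Those analyses use function values and symmetric Hessians. Krylov products by finite differences are standard [18].

**Relative errors and gains.** Statement 3 of Proposition 3 is Carter's relative-error condition [19]. Known accelerated bounds for strongly convex problems with adversarial relative errors require the error level to shrink with the condition number [20]. Our level is any constant below one, but the field must be smooth. The construction of $F$ in Proposition 3 is a storage-function argument in the sense of Willems [21].

**Linear theory.** The exponent $1/\alpha$ is classical for matrices whose spectrum or numerical range lies in a sector [10, 11]. Our Jacobians can be unstable and non-normal, and the algorithm obtains a one-sided resolvent bound only on its current subspace. Lemmas 4 and 5 show that this restricted bound suffices. They use the rectangular pseudospectra of Toh and Trefethen [22], a curvature computation of Cowen–Douglas type [23], and the Cauchy–Green formula as in Dyn'kin's functional calculus.

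**Lower bounds.** We use the resisting oracle of [14] and the scalar chain of [24]. The idea of slowing this chain with linear blocks is due to Zhou [5], who proved the case $\Gamma=1$ of Theorem 2. Our blocks are non-symmetric and are built from complex quadrature rules. For randomized lower bounds on gradient fields, see [25] and its references.

## B Preliminaries

*Proof of Proposition 3.* Every Lipschitz path from $x^0$ solves (3) with $e=\dot x+G(x)$. Since $\Gamma^{-2}=1-\gamma^2$, expanding the square shows that (4) is equivalent to

$$\mathcal W[x]+\frac12\int_0^T\big(\|\dot x_t\|-\gamma\|G(x_t)\|\big)^2dt\ge-\Delta.$$

So statement 2 implies statement 1. Conversely, traverse a path of length $\ell$ at speed $\gamma\|G\|+s$. This takes time at most $\ell/s$, so the second term is at most $s\ell/2$. Letting $s\downarrow0$ gives statement 2.

Assume statement 2, and let $F(y)$ be the infimum of the work over paths from $x^0$ to $y$. Then $F\ge-\Delta$ and $F(x^0)\le0$. Moreover, $F(y')-F(y)$ is at most the work of the segment from $y$ to $y'$. Hence $F$ is locally Lipschitz. Wherever it is differentiable, $\langle\nabla F,v\rangle\le\langle G,v\rangle+\gamma\|G\|$ for every unit vector $v$. This is statement 3.

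Assume statement 3. The mollifications $F_s$ of $F$ satisfy $\|G-\nabla F_s\|\le\gamma\|G\|+o(1)$ locally uniformly as $s\downarrow0$. Integrating along a path and passing to the limit gives $\mathcal W[x]\ge F(x_T)-F(x^0)\ge-\Delta$. ∎

For $\delta\ge0$, put $\mathcal W_\delta[x]=\mathcal W[x]+\delta\cdot\mathrm{length}(x)$. If $G(x_t)=-\dot x_t+e_t$ and $b\le1-\gamma$, the triangle and Cauchy–Schwarz inequalities give

$$\mathcal W_\delta[x]\le\int\|\dot x_t\|\Big(-b\|\dot x_t\|+2\|e_t\|+\delta\Big)dt.\tag{6}$$

## C Convergence Analysis of RED and RISP

*Proof of Proposition 1.* Join $x^k$ to $x^{k+1}$ with velocity $-G(x^k)$ during time $\eta$. On this segment, $\|e_t\|\le L\eta\|G(x^k)\|$. By (6), its work is at most

$$\eta(-b+2L\eta)\|G(x^k)\|^2=-\frac{b^2}{8L}\|G(x^k)\|^2.$$

Sum over $k<n$ and apply Proposition 3. ∎

*Proof of Proposition 2.* Identify $\mathbb R^2$ with $\mathbb C$. Let $G(x)=\lambda x$, where $\arg\lambda=\omega>0$ and $0<|\lambda|\le L$. Assumption 2 follows from Proposition 3 with $F(x)=\frac12\operatorname{Re}(\lambda)|x|^2$.

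For $\theta=0$, the solution of (1) is

$$x^k=\tfrac12(s_+^k+s_-^k)x^0,\qquad s_\pm^{-1}=1\pm i\sqrt{\eta\lambda/(1-\eta\lambda)}.$$

Since $\omega>0$, we can fix $|\lambda|$ so small that $|s_-|<1<|s_+|$. The two roots and their coefficients depend continuously on $\theta$. Hence, for all small $\theta$ and all $k\ge0$,

$$c_1s^k|x^0|\le|x^k|\le c_2s^k|x^0|.\tag{7}$$

Here $c_1,c_2>0$ are independent of $\theta$, and $s=|s_+(\theta)|$ stays in a compact subset of $(1,\infty)$. Fix $k_0$ such that $c_1s^{k_0}\ge1$ for all such $s$.

By (7), a restart at step $k$ implies $B^2\le c_3k|x^k|^2$. If $k\ge k_0$, then $|x^k|\ge|x^0|$. Otherwise $|x^k|\ge c_4B$, where $c_4=(c_3k_0)^{-1/2}$. For small $\varepsilon$, the initial point has modulus at least $c_4B$. By induction, so does every restart point. Inequality (7) now gives $|G(x^k)|\ge|\lambda|c_1c_4B$ for all iterates.

Termination would require $|x^k-x^0|\le B$ for some $k\ge K$ within one run. But $|x^k-x^0|\ge(c_1s^K-1)c_4B$, and $K\to\infty$ as $\varepsilon\to0$. ∎

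## D Convergence Analysis of RKSP

### D.1 Proof sketch

An *epoch* consists of the steps between two visits to step 1. We first show that each epoch either performs a definite amount of negative work, or halves the residual at nonpositive work. We then bound the length of an epoch. Closed loops confine the approximate eigenvalues of $A$ in the right half-plane to a sector. If the escape test fails, there are no large approximate eigenvalues in the left half-plane. A maximum principle then shows that shifted linear systems can be solved accurately in $\mathcal V_k$, and a contour integral of their solutions passes the flow test.

### D.2 Notations

Set $\delta=b\varepsilon/8$. The only consequence of Assumption 2 that we use is

$$\mathcal W_\delta\ge-\Delta\quad\text{for every path of finite length starting at }x^0.\tag{8}$$

It follows that $\mathcal W_\delta\ge0$ on every closed loop. Otherwise we could travel from $x^0$ to the loop and repeat it until (8) fails.

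Fix an epoch and a step $k$. Note that $\|g\|=\nu r>\varepsilon$. Write $\mathcal V_k^{\mathbb C}=\mathcal V_k+i\mathcal V_k$ and

$$\sigma(z)=\min\{\|(A-z)w\|:w\in\mathcal V_k^{\mathbb C},\ \|w\|=1\},\qquad \Sigma_\omega=\{te^{i\vartheta}:t\ge0,\ |\vartheta|\le\omega\}.$$

Let $J$ be the Jacobian of $G$ at $x$. Taylor's formula gives $\|p_j-Jv_j\|\le\tau\nu/(2j)$. Since the $v_j$ are orthonormal, the restriction of $A-J$ to $\mathcal V_k$ has norm at most $\tau\nu$. In particular, $\|A\|\le L+\nu$. For $h\in\mathcal V_k$ we obtain

$$\|G(x+h)-g-Ah\|\le\tau\nu\|h\|+\frac\rho2\|h\|^2\le\begin{cases}\|g\|&\text{if }\|h\|\le r,\\ \tau\|g\|&\text{if }\|h\|\le\tau r.\end{cases}\tag{9}$$

### D.3 When a test succeeds

**Lemma 1.** *If an epoch ends with the escape test, its endpoints are joined by a path with $\mathcal W_\delta\le-9r\|g\|$.*

*Proof.* Let $h(t)=r\operatorname{Re}(e^{-zt}w)$ for $t\le0$. The path $x+h$ runs from $x$ to $x+r\operatorname{Re}w$, and $\|h\|\le r$. Using $\|\operatorname{Re}y\|^2=\frac12(\|y\|^2+\operatorname{Re}y^\top y)$, we find

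$$\int\|\dot h\|\le\frac{r|z|}{|\operatorname{Re}z|},\qquad \int\|\dot h\|^2=\frac{r^2}4\Big(\frac{|z|^2}{|\operatorname{Re}z|}-\operatorname{Re}(z\,w^\top w)\Big)\ge\frac{r^2|z|^2}{4|\operatorname{Re}z|}.$$

The test gives $\|\dot h+Ah\|\le\tau r|z|$ and $\delta\le\|g\|\le\tau r|z|$. By (9), the error $e=G(x+h)+\dot h$ satisfies $\|e\|\le3\tau r|z|$. Since $b=64\tau$, inequality (6) yields

$$\mathcal W_\delta\le(-16\tau+7\tau)\frac{r^2|z|^2}{|\operatorname{Re}z|}\le-9\tau r^2|z|\le-9r\|g\|.\qquad∎$$

**Lemma 2.** *If an epoch ends with the flow test at a point $x^+$, then $\|x^+-x\|\le\tau r$, and the endpoints are joined by a path with $\mathcal W_\delta\le0$. Moreover, either $\mathcal W_\delta\le-4\tau^2r\|g\|$ or $\|G(x^+)\|\le\|g\|/2$.*

*Proof.* The initial speed is at least $(1-\tau)\|g\|$. On $[0,t_*]$ we therefore have $\|\dot h\|\ge\|g\|/4$ and $\|h\|\le\tau r$. By (9), the error $e=G(x+h)+\dot h$ satisfies $\|e\|\le2\tau\|g\|$. Inequality (6) gives

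$$\mathcal W_\delta\le\Big(-\frac b4+4\tau+\frac b8\Big)\|g\|\int_0^{t_*}\|\dot h\|=-4\tau\|g\|\int_0^{t_*}\|\dot h\|.$$

If the length is $\tau r$, the first alternative holds. Otherwise $\|G(x^+)\|\le(\frac14+2\tau)\|g\|\le\|g\|/2$. ∎

### D.4 Closed loops bound the rotation

**Lemma 3.** *For every $z$ with $\operatorname{Re}z\ge0$,*

$$\sigma(z)\ge\tau\operatorname{dist}(z,\Sigma_\omega)-5\nu.\tag{10}$$

*Proof.* Let $w$ attain the minimum in $\sigma(z)$. Consider the loop $x+h(t)$, where $h(t)=r\operatorname{Re}(e^{it}w)$ and $0\le t\le2\pi$. Direct integration gives

$$\int\langle Ah,\dot h\rangle=\pi r^2\operatorname{Im}(w^*Aw),\qquad\int\|Ah\|^2=\pi r^2\|Aw\|^2,\qquad\int\|\dot h\|^2=\pi r^2.$$

By (9), $\|G(x+h)-Ah\|\le2\|g\|$. The loop has length at most $2\pi r$, and $\mathcal W_\delta\ge0$ for both of its orientations. By Cauchy–Schwarz,

$$\pi r^2|\operatorname{Im}(w^*Aw)|\le\gamma\pi r^2\|Aw\|+2\pi r(4\|g\|+\delta).$$

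Thus $|\operatorname{Im}(w^*Aw)|\le\gamma\|Aw\|+10\nu$. Since $\|Aw-zw\|=\sigma(z)$, this implies

$$|\operatorname{Im}z|-\gamma|z|\le2\sigma(z)+10\nu.$$

There is nothing to prove if $z\in\Sigma_\omega$. Otherwise $\vartheta=|\arg z|\in(\omega,\pi/2]$, and

$$\sin\vartheta-\sin\omega=2\cos\frac{\vartheta+\omega}2\sin\frac{\vartheta-\omega}2\ge\sqrt{\frac{1-\gamma}2}\,\sin(\vartheta-\omega)\ge2\tau\sin(\vartheta-\omega).$$

Multiply by $|z|$ and use $\operatorname{dist}(z,\Sigma_\omega)=|z|\sin(\vartheta-\omega)$. ∎

### D.5 When the escape test fails

We may assume $p_k\notin\mathcal V_k$, since otherwise the flow test succeeds. For $z\in\mathbb C$, let $w(z)$ minimize $\|g-(A-z)w\|$ over $\mathcal V_k^{\mathbb C}$. Define

$$y(z)=g-(A-z)w(z),\qquad u(z)=\log\frac{\|g\|}{\|y(z)\|}.$$

Thus $u(z)$ measures how accurately the shifted system can be solved in the subspace. We write $\operatorname{Lap}=4\partial\bar\partial$ for the planar Laplacian.

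**Lemma 4.** *The functions $w$ and $u$ are smooth on $\mathbb C$, and they satisfy:*

1. $u(z)\ge\max\{0,\ k\log(|z|/\|A\|)\}$;
2. $\operatorname{Lap}u(z)\le2/\sigma(z)^2$;
3. $\|\bar\partial w(z)\|\le\|g\|e^{-u(z)}/\sigma(z)^2$.

*Proof.* In the bases $(v_j)_{j\le k}$ and $(v_j)_{j\le k+1}$, the map $A-z$ has matrix $M(z)=H-zE$. Here $H$ is upper Hessenberg with positive subdiagonal, and $E$ is the identity with a zero row appended. So $M(z)$ has rank $k$ for every $z$, with smallest singular value $\sigma(z)$. In particular, $w$ is smooth.

Back substitution gives a polynomial vector $q(z)\in\mathbb C^{k+1}$ with $M(z)^\top q(z)=0$ and $q_1(z)=1$. The range of $M(z)$ is $\{v:q(z)^\top v=0\}$. The distance from the first basis vector to this range is $1/\|q(z)\|$. Hence $u=\log\|q\|$, which is smooth and nonnegative.

For $z\ne0$, the vector $-\sum_{j<k}z^{-j-1}A^jg$ belongs to $\mathcal V_k^{\mathbb C}$ and has residual $z^{-k}A^kg$. This proves the first claim.

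Let $q'_\perp$ be the component of $q'$ orthogonal to $q$. Since $q$ is holomorphic,

$$\operatorname{Lap}u=2\,\frac{\|q\|^2\|q'\|^2-|q^*q'|^2}{\|q\|^4}=2\,\frac{\|q'_\perp\|^2}{\|q\|^2}.$$

Differentiating $M^\top q=0$ gives $M^\top q'=E^\top q$. The matrix $M^\top$ has kernel $\mathbb Cq$ and is bounded below by $\sigma$ on its orthogonal complement. Thus $\sigma\|q'_\perp\|\le\|q\|$, which proves the second claim.

Finally, apply $\bar\partial$ to the normal equation $M^*(g-Mw)=0$, written in coordinates. Since $\bar\partial M=0$ and $\bar\partial M^*=-E^\top$, we get $M^*M\,\bar\partial w=-E^\top y$. This proves the third claim. ∎

**Lemma 5.** *Suppose that (10) holds on $\{\operatorname{Re}z\ge0\}$ for an angle $\omega\in[0,\pi/2)$ with $\sin\omega\le1-b$, and let $\alpha=2-2\omega/\pi$. If the escape test fails and*

$$k\ge C\,b^{-3}(1+L/\nu)^{1/\alpha}$$

*for a sufficiently large absolute constant $C$, then the flow test succeeds.*

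*Proof.* Set

$$\lambda=\frac{40\nu}\tau,\qquad a=\frac{40\lambda}b,\qquad Z=3\|A\|+2a,\qquad R=\Big(\frac Z\lambda\Big)^{1/\alpha},\qquad m=\frac{128}{\tau^2},\qquad N=\frac kR-m.$$

We have $1<R\le81b^{-1}(1+L/\nu)^{1/\alpha}$. Both $m$ and $a/\nu$ are $\mathcal O(b^{-2})$. For large enough $C$, it follows that

$$k\ge N\ge a/\nu+\log(8/\tau^3).\tag{11}$$

Since the escape test fails, $\sigma(z)\ge\tau|z|$ whenever $\operatorname{Re}z<0$ and $|z|\ge\nu/\tau$. Consequently (10) holds on all of $\mathbb C$. Define

$$D=\{z:\operatorname{Re}z>-a,\ |z|<Z\}.$$

Using also $\sigma(z)\ge|z|-\|A\|$, we obtain $\sigma(z)\ge\tau|z|$ outside $D$.

**(i) Bounding $u$ from below.** The map $z(\zeta)=-\lambda\zeta^\alpha$ sends the right half-plane conformally onto $\mathbb C\setminus\Sigma_\omega$. Write $\xi=\operatorname{Re}\zeta$. For $\xi\ge1$, Koebe's quarter theorem on the disc of radius $\xi$ around $\zeta$ gives

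$$\operatorname{dist}(z(\zeta),\Sigma_\omega)\ge\tfrac14\xi|z'(\zeta)|\ge\lambda/4=10\nu/\tau.$$

By (10), $\sigma(z(\zeta))\ge\tau\xi|z'(\zeta)|/8$. Lemma 4 then gives $\operatorname{Lap}(u\circ z)\le m/\xi^2$. Therefore

$$u(z(\zeta))-\frac kR(\xi-1)+m\log\xi$$

is superharmonic on $\{\xi>1,\ |\zeta|<R\}$. It is nonnegative on the line $\xi=1$ because $u\ge0$. It is nonnegative on the arc $|\zeta|=R$ because $u\ge k\log3$ there. By the minimum principle and $\log\xi\le\xi-1$,

$$u(z(\zeta))\ge N(\xi-1)\qquad\text{for }\xi\ge1,\ |\zeta|\le R.\tag{12}$$

**(ii) Bounding the residual outside $D$.** First note that

$$\cos\frac\pi{2\alpha}\ge1-\frac1\alpha\ge\frac{\alpha-1}2\ge\frac{\cos\omega}\pi\ge\frac{\sqrt b}\pi.$$

Let $\operatorname{Re}z\le-a$ and $|z|\le Z$. The corresponding $\zeta$ satisfies $|\arg\zeta|\le\pi/(2\alpha)$, so

$$\xi\ge\frac{\sqrt b}\pi\sqrt{|z|/\lambda}\ge2\sqrt{|z|/a}.$$

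By (12), $u(z)\ge N\sqrt{|z|/a}$. Since $N\ge1$ and $e^{1-s}\le2/s^2$ for $s\ge1$, we obtain $e^{-u(z)}\le2e^{-N}a/|z|$.

For $|z|\ge Z$, Lemma 4 gives $e^{-u(z)}\le e^{-N}Z/|z|$. Integrating these two bounds yields

$$\oint_{\partial D}e^{-u}\frac{|dz|}{|z|}\le4\pi e^{-N},\qquad\iint_{\mathbb C\setminus D}\frac{e^{-u}}{|z|^2}\le4\pi e^{-N},\tag{13}$$

where the second integral is with respect to area.

**(iii) Constructing the path.** Let $\varphi_t(z)=(1-e^{-tz})/z$, which is entire, and define

$$h(t)=\operatorname{Re}\frac1{2\pi i}\oint_{\partial D}\varphi_t(z)w(z)\,dz.\tag{14}$$

This is a smooth path in $\mathcal V_k$ with $h(0)=0$. We have $Aw=zw+g-y$, $e^{-tz}+z\varphi_t(z)=1$, and $\oint\varphi_t\,dz=0$. Hence

$$\dot h+g+Ah=\operatorname{Re}\Big(g+\frac1{2\pi i}\oint_{\partial D}w\,dz\Big)-\operatorname{Re}\frac1{2\pi i}\oint_{\partial D}\varphi_t\,y\,dz.\tag{15}$$

For $t\le1/\nu$ and $z\in\partial D$, we have $|\varphi_t(z)|\le2e^{a/\nu}/|z|$. By (13), the last term of (15) has norm at most $4e^{a/\nu-N}\|g\|$.

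For the first term, observe that $\|w\|\le\|g\|/\sigma\to0$ and $y\to0$ as $|z|\to\infty$. Thus $zw=Aw-g+y\to-g$, and $\frac1{2\pi i}\oint w\,dz$ over large circles tends to $-g$. Green's formula, Lemma 4 and (13) give

$$\Big\|g+\frac1{2\pi i}\oint_{\partial D}w\,dz\Big\|\le\frac1\pi\iint_{\mathbb C\setminus D}\|\bar\partial w\|\le\frac{4e^{-N}}{\tau^2}\|g\|.$$

By (11), each term of (15) has norm at most $\tau\|g\|/2$. ∎

### D.6 Proof of Theorem 1 and Corollaries 1–2

*Proof of Theorem 1.* By Lemmas 3 and 5, an epoch uses $\mathcal O(b^{-3}(1+L/\nu)^{1/\alpha})$ evaluations, where $\nu\ge\sqrt{\rho\varepsilon}$.

Call an epoch a *descent epoch* if its path from Lemma 1 or 2 satisfies

$$\mathcal W_\delta\le-4\tau^2\varepsilon^{3/2}\rho^{-1/2}.$$

By those lemmas, every other epoch has nonpositive work and halves the residual. Concatenating the paths and applying (8) shows that the number of descent epochs is at most

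$$P=\frac{\Delta\sqrt\rho}{4\tau^2\varepsilon^{3/2}}.$$

The other epochs form at most $P+1$ runs of consecutive epochs. Each such epoch satisfies $\|g\|/2\le\|G(x)-G(x^+)\|\le L\tau r$. Thus $\nu\le L$, and its cost is $\mathcal O(b^{-3}(L/\nu)^{1/\alpha})$. Along a run, $\nu$ decreases by a factor of at least $\sqrt2$ per epoch and stays above $\sqrt{\rho\varepsilon}$. The run is therefore finite, and a geometric sum bounds its cost by $\mathcal O(b^{-3}(L/\sqrt{\rho\varepsilon})^{1/\alpha})$. Adding the costs of all runs and descent epochs gives (5). ∎

*Proof of Corollary 1.* The hypothesis gives $\mathcal W_\delta[x]\ge F(x_T)-F(x^0)\ge-\Delta$, which is (8). ∎

*Proof of Corollary 2.* Differentiation gives $\nabla F=\nabla^2\Phi_1\,G$. Hence (8) holds with $\gamma=1-b$, and Lemmas 1 and 2 apply.

The Jacobian $J=I-\nabla^2\Phi_2\,\nabla^2\Phi_1$ becomes symmetric after conjugation by $(\nabla^2\Phi_1)^{1/2}$. This matrix has condition number at most $\sqrt{2/b}$. Therefore

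$$\sigma(z)\ge\sqrt{b/2}\,|\operatorname{Im}z|-\tau\nu,$$

so (10) holds with $\omega=0$. Apply Lemma 5 with $\alpha=2$ and count epochs as above. ∎

## E Proof of the Lower Bound

We insert a slow linear block between consecutive variables of a nonconvex chain. Each block is built from a quadrature rule. The notation in this section is local, and we may assume $x^0=0$.

### E.1 A quadrature rule

**Lemma 6.** *Let $\kappa\ge16$ and $K=\lfloor\kappa^{1/\alpha}/4\rfloor$. There are finitely many nodes $\lambda_l$ in $\Omega=\{z\in1+\Sigma_\omega:|z|\le\kappa\}$ and weights $m_l\in\mathbb C$ such that*

$$\sum_l|m_l|\le3,\qquad\sum_lm_l=1,\qquad\sum_lm_l\lambda_l^j=0\quad(1\le j\le K).\tag{16}$$

*Proof.* On the right half-plane, the function

$$\Psi(\zeta)=\frac{1-\kappa\zeta^\alpha}{1-\zeta^\alpha}$$

has a single simple pole at $1$, tends to $\kappa$ at infinity, and vanishes at $\zeta_0=\kappa^{-1/\alpha}\le1/4$.

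On the imaginary axis, $v=-\zeta^\alpha$ lies in $\Sigma_\omega$. So does $v/(1+v)=(v+|v|^2)/|1+v|^2$, whose modulus is at most one. Hence $\Psi=1+(\kappa-1)v/(1+v)\in\Omega$ there.

Let $P$ be a polynomial of degree at most $K$. The maximum principle, applied to $P(\Psi(\zeta))\big(\frac{1-\zeta}{1+\zeta}\big)^K$, gives the Bernstein–Walsh bound

$$|P(0)|\le\Big(\frac{1+\zeta_0}{1-\zeta_0}\Big)^K\max_\Omega|P|\le(1+4\zeta_0)^K\max_\Omega|P|\le3\max_\Omega|P|.$$

No real linear functional can therefore separate $(1,0,\dots,0)$ from the compact convex hull of

$$\{c\,(1,\lambda,\dots,\lambda^K):|c|\le3,\ \lambda\in\Omega\}.$$

So this point is a finite convex combination of such vectors, which is (16). ∎

### E.2 The hard field

For $t\in\mathbb R^{N+1}$, with the convention $t_0=1$, let

$$\phi(t)=\frac12\sum_{j=1}^{N+1}(t_j-t_{j-1})^2+\sum_{j=1}^N\Upsilon(t_j),\qquad\Upsilon(s)=120\int_1^s\frac{v^2(v-1)}{1+v^2}\,dv.$$

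Then $\Upsilon\ge0$, $\Upsilon(0)\le10$ and $\Upsilon'(0)=0$. Both $|\Upsilon''|$ and $|\Upsilon'''|$ are bounded by an absolute constant $C_0$. We use one published result, [24, Lemma 3] with $\mu=r=1$:

$$t_N=t_{N+1}=0\quad\Longrightarrow\quad\|\nabla\phi(t)\|\ge1/4.\tag{17}$$

Take the nodes and weights of Lemma 6. Set $\Lambda=\operatorname{diag}(\lambda_l)$ and $S=\operatorname{diag}(\operatorname{Re}\lambda_l)$, so that $I\preceq S\preceq\kappa I$. We regard the complex space on which they act as a real space with inner product $\langle v,w\rangle=\operatorname{Re}(v^*w)$. Choose vectors $p,q$ with $|p_l|=|q_l|$ and $\bar q_lS_{ll}p_l=m_l$. By (16),

$$\|p\|^2=\|q\|^2\le\langle p,Sp\rangle\le3,\qquad\langle q,Sp\rangle=1,\qquad\langle q,S\Lambda^jp\rangle=0\quad(1\le j\le K).\tag{18}$$

The variables of the hard field are $t$ and blocks $w_1,\dots,w_{N+1}$. Put $y_j=w_j-t_{j-1}p-t_jq$ and $y_{N+2}=0$. Define

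$$F_0(t,w)=\phi(t)+\frac12\sum_{j=1}^{N+1}\langle y_j,Sy_j\rangle,$$

and let $G_0$ have components

$$(G_0)_{t_j}=\partial_j\phi(t)-\langle q,Sy_j\rangle-\langle p,Sy_{j+1}\rangle,\qquad(G_0)_{w_j}=\Lambda y_j.\tag{19}$$

Thus $G_0$ is obtained from $\nabla F_0$ by replacing each block $Sy_j$ with $\Lambda y_j$.

**Lemma 7.** *The field $G_0$ has the following properties.*

1. *It is $C_1\kappa$-Lipschitz with a $C_0$-Lipschitz Jacobian, for an absolute constant $C_1$.*
2. *It satisfies $\|G_0-\nabla F_0\|\le\gamma\|G_0\|$, and $F_0(0)-\inf F_0\le12N$.*
3. *There are subspaces $\{0\}=E_0\subset\dots\subset E_{NK}$, the last being the whole space, such that $G_0(E_k)\subset E_{k+1}$ and $\|G_0\|>1/15$ on $E_k$ for every $k<NK$.*

*Proof.* The affine map $(t,w)\mapsto y$ is $\sqrt{13}$-Lipschitz, and $\|\Lambda\|,\|S\|\le\kappa$. The only nonlinear terms in $G_0$ are the separate terms $\Upsilon'(t_j)$. This proves the first claim.

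The second claim follows from $|\operatorname{Im}\lambda_l|\le\gamma|\lambda_l|$, $F_0\ge0$, and $F_0(0)\le\frac12+10N+\frac32$.

For the third claim, let $1\le j\le N$ and $0\le s\le K$. Define $E_{j,s}$ by the following conditions: the variables $t_l,w_l$ with $l<j$ are free, $w_j\in\operatorname{span}_{\mathbb R}\{\Lambda p,\dots,\Lambda^sp\}$, and all remaining variables vanish. On this subspace, $y_j=w_j-t_{j-1}p$ and $y_l=0$ for $l>j$. By (18),

$$(G_0)_{t_j}=-t_{j-1}-\langle q,Sw_j\rangle+t_{j-1}\langle q,Sp\rangle=0.$$

The components with index greater than $j$ also vanish, and $(G_0)_{w_j}=\Lambda w_j-t_{j-1}\Lambda p$. Hence $G_0(E_{j,s})\subset E_{j,s+1}$ for $s<K$. Moreover, $E_{j,K}\subset E_{j+1,0}$ for $j<N$. We obtain $E_0,\dots,E_{NK-1}$ by listing the spaces $E_{j,s}$ with $s<K$ in lexicographic order.

On each of these spaces, $t_N=t_{N+1}=0$. Since $\|Sy_j\|\le\|\Lambda y_j\|$, formulas (17) and (19) give

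$$\tfrac14\le\|\nabla\phi(t)\|\le\|(G_0)_t\|+2\sqrt3\,\|(G_0)_w\|\le\sqrt{13}\,\|G_0\|.$$

Finally, $4\sqrt{13}<15$. ∎

### E.3 Proof of Theorem 2

Choose $\mu,R>0$ with $\mu R=15\varepsilon$ and $C_0\mu/R=\rho$. Set

$$\kappa=\frac L{C_1\mu},\qquad N=\Big\lfloor\frac\Delta{12\mu R^2}\Big\rfloor.$$

For small enough $c$, the hypothesis on $\varepsilon$ gives $\kappa\ge16$ and $N\ge1$. Let $d\ge\dim E_{NK}+NK$. For a linear isometry $U:E_{NK}\to\mathbb R^d$, define

$$G(x)=\mu R\,UG_0(U^\top x/R),\qquad F(x)=\mu R^2F_0(U^\top x/R).$$

By Lemma 7 and Proposition 3, $G$ satisfies Assumptions 1–2.

We construct $U$ against a given algorithm, whose queries we denote by $\xi^0,\xi^1,\dots$. Suppose that $U$ has been fixed on $E_k$ and that the algorithm queries $\xi^k$. Extend $U$ to $E_{k+1}$ by mapping $E_{k+1}\cap E_k^\perp$ isometrically into the orthogonal complement of $UE_k$ and $\xi^0,\dots,\xi^k$. The dimension $d$ is large enough for this.

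All later extensions also use directions orthogonal to $\xi^k$, so the final isometry satisfies $U^\top\xi^k\in E_k$. By Lemma 7, the answer $G(\xi^k)$ depends only on the restriction of $U$ to $E_{k+1}$, which is now fixed. The next query is therefore determined, and the construction continues.

For every $k<NK$, Lemma 7 gives $\|G(\xi^k)\|>\mu R/15=\varepsilon$. Since $\mu$ and $R$ are absolute multiples of $\sqrt{\rho\varepsilon}$ and $\sqrt{\varepsilon/\rho}$,

$$NK\ge c\,\frac{\Delta\sqrt\rho}{\varepsilon^{3/2}}\Big(\frac L{\sqrt{\rho\varepsilon}}\Big)^{1/\alpha}$$

for an absolute constant $c>0$. ∎

## References

[1] M. Renaud, J. Hermant, D. Wei, and Y. Sun. Provably accelerated imaging with restarted inertia and score-based image priors. arXiv:2510.07470, 2025.

[2] Y. Romano, M. Elad, and P. Milanfar. The little engine that could: Regularization by denoising (RED). *SIAM J. Imaging Sci.*, 2017.

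[3] S. Venkatakrishnan, C. Bouman, and B. Wohlberg. Plug-and-play priors for model based reconstruction. *IEEE GlobalSIP*, 2013.

[4] H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *J. Mach. Learn. Res.*, 2023.

[5] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

[6] S. Hurault, A. Leclaire, and N. Papadakis. Gradient step denoiser for convergent plug-and-play. *ICLR*, 2022.

[7] E. Reehorst and P. Schniter. Regularization by denoising: Clarifications and new interpretations. *IEEE Trans. Comput. Imaging*, 2019.

[8] D. Wei, P. Chen, H. Xu, J. Yao, F. Li, and T. Zeng. Learning cocoercive conservative denoisers via Helmholtz decomposition for Poisson imaging inverse problems. arXiv:2505.08909, 2025.

[9] M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

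[10] O. Nevanlinna. *Convergence of Iterations for Linear Equations*. Birkhäuser, 1993.

[11] M. Hochbruck and C. Lubich. On Krylov subspace approximations to the matrix exponential operator. *SIAM J. Numer. Anal.*, 1997.

[12] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

[13] J. Lee, E. Ryu, and C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105, 2026.

[14] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[15] P. Patrinos and A. Bemporad. Proximal Newton methods for convex composite optimization. *IEEE CDC*, 2013.

[16] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.

[17] C. Royer, M. O'Neill, and S. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. *Math. Program.*, 2020.

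[18] D. Knoll and D. Keyes. Jacobian-free Newton–Krylov methods: A survey of approaches and applications. *J. Comput. Phys.*, 2004.

[19] R. Carter. On the global convergence of trust region algorithms using inexact gradient information. *SIAM J. Numer. Anal.*, 1991.

[20] A. Vasin, A. Gasnikov, P. Dvurechensky, and V. Spokoiny. Accelerated gradient methods with absolute and relative noise in the gradient. *Optim. Methods Softw.*, 2023.

[21] J. Willems. Dissipative dynamical systems, Part I: General theory. *Arch. Ration. Mech. Anal.*, 1972.

[22] K.-C. Toh and L. N. Trefethen. Calculation of pseudospectra by the Arnoldi iteration. *SIAM J. Sci. Comput.*, 1996.

[23] M. Cowen and R. Douglas. Complex geometry and operator theory. *Acta Math.*, 1978.

[24] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: First-order methods. *Math. Program.*, 2021.

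[25] H. Zhang, W. Wu, F. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074, 2026.
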